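\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A rank-one Langevin sampler can recover full-rank quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract:} The Burer-Monteiro estimator of Adel et al.\ is the posterior mean of $YY^*$, where $Y$ is a $2^n\times r$ matrix and $r$ is meant to bound the rank of an unknown $n$-qubit state. We ask what it estimates when $r$ is smaller than the rank. For the least-squares loss over all $3^n$ Pauli bases, and in an exponentially wide range of temperatures, we show that it is close in trace norm to $r/(r+1)$ times the state, provided a weighted condition number of the state is not too large. Dividing by the trace therefore removes the bias. In particular, with a single column and one shot per basis, the estimator recovers every sufficiently hot Gibbs state of a local Hamiltonian, with an error exponentially small in $n$. One run of the unadjusted Langevin sampler reaches the same accuracy in a number of steps polynomial in the dimension, with no assumption on mixing. Two lower bounds delimit the phenomenon. With the loss over the $4^n$ Pauli observables, the number of columns must be proportional to the dimension. At temperatures above our range the estimator fails even on a pure state, which shows that two PAC-Bayesian bounds in the literature do not hold as stated.

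\section{Introduction}

A state of $n$ qubits is described by a density matrix $\rho^0\in\C^{d\times d}$, with $d=2^n$, and quantum tomography is the estimation of this matrix from measurements. Bayesian methods return the mean of a posterior distribution, usually computed by a Markov chain. To make this chain cheaper, the authors of \cite{Adel} write the unknown as $YY^*$ with $Y\in\C^{d\times r}$, following Burer and Monteiro \cite{BM}. They put on $Y$ a complex version of the spectral Student prior of \cite{Dalalyan}, run Langevin dynamics, average $YY^*$ along the trajectory, and divide the average by its trace.

The savings are greatest when the width $r$ is small, but $r$ is taken to be at least the rank of $\rho^0$. The reason seems clear: if $\rho^0$ has many comparable eigenvalues, every matrix of small rank is far from it. The experiments of \cite{Adel} include a full-rank target fitted with $r=2$, and the poor result is reported as the expected one.

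This reasoning applies to each sample, but not to their average, which has full rank even for $r=1$. Since every state is a mixture of pure states, a posterior on rank-one matrices could have the right mean. On the other hand, the likelihood compares each sample with the data separately, and nothing in it asks the average to fit. What, then, does the estimator compute when the width is below the rank? We show that for a large class of highly mixed states it computes the state itself.

\subsection{Related works}

The pseudo-likelihood used here was introduced in \cite{MA}, with a prior on density matrices. The analysis of \cite{Adel} assumes that $\rho^0$ has a factor of width $r$. Guarantees for factored least squares, such as \cite{McRae} for semidefinite matrix sensing and \cite{Kajisa,Qin} for tomography, use a single matrix $YY^*$ as the estimate. The error of any such estimate is at least the distance from $\rho^0$ to the matrices of rank $r$. Our computation of the Hessian of the loss, summed over the columns of $Y$, is close to the use of second-order conditions in \cite{McRae}.

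The columns of $Y$ can also be viewed as $r$ interacting particles. The theory of mean-field Langevin dynamics bounds the particle approximation error by $O(1/r)$ in objective value \cite{SWN,Nitanda}, which does not tend to zero for $r=1$. A single particle can suffice if the dynamics is changed so that the particle interacts with its own past \cite{CaoDu}. Here the sampler is unchanged, and the small parameter comes from the number of qubits.

Describing a thermal state through a Gaussian random vector is a familiar idea in statistical mechanics \cite{GLTZ}, where the distribution is built from the known state. High-temperature Gibbs states with known bounded-degree interactions can be learned from far fewer copies than we use \cite{HKT}. Our subject is the behaviour of a generic estimator that is given no such information.

Our proofs use the expression of local measurement norms through partial traces \cite{LW}, and the equality of the purities of complementary subsystems, which underlies the quantum MacWilliams identity \cite{Rains}. They also use the Langevin Stein operator (see, e.g., \cite{GM}) and the Fisher information bound of \cite{BCESZ}.

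\subsection{Contributions}

We prove a trace-norm bound for the estimator of \cite{Adel} that contains no low-rank approximation error (Theorem~\ref{thm:main}), and the same bound for the output of the sampler after polynomially many steps (Theorem~\ref{thm:algo}). To our knowledge, these are the first consistency results for a Burer-Monteiro method of bounded width and a target that is far from every low-rank matrix. We then show that the loss over Pauli observables needs width $\Omega(d)$ on a state for which the loss over Pauli bases needs width one (Theorem~\ref{thm:iso}). Finally, we show that the smallest inverse temperature allowed by our bound has the right order, even for pure states (Theorem~\ref{thm:hot}). This gives a counterexample to \cite[Theorem 1]{Adel} and \cite[Theorem 1]{MA}. All proofs are in the Appendix.

\section{The Burer-Monteiro estimator}

Each of the $3^n$ Pauli bases $a\in\{x,y,z\}^n$ is measured on $m\ge1$ independent copies of $\rho^0$, so that $N_{\rm tot}=3^nm$ copies are used. Outcome $s\in\{-1,1\}^n$ has probability $\tr(\calP^a_s\rho^0)$, where $\calP^a_s=\bigotimes_i\frac12(I_2+s_i\sigma_{a_i})$ is a rank-one projector. Let $\hat p_{a,s}$ be its empirical frequency. For $Y\in\C^{d\times r}$ and $\lambda,\theta>0$, put
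\[
L(Y)=\sum_{a,s}\big(\hat p_{a,s}-\tr(\calP^a_sYY^*)\big)^2,\qquad
f(Y)=\lambda L(Y)+\frac{2d+r+2}{2}\log\det\Big(I_d+\frac{YY^*}{\theta^2}\Big).
\]
The posterior of \cite{Adel} is $\pi\propto e^{-f}$. It is a probability measure for every $r$, because $L$ grows quartically. The \emph{BM-estimator} is
\[
\hat\rho=\E_\pi[YY^*].
\]

We write $\|\cdot\|_1$, $\|\cdot\|_\F$ and $\|\cdot\|_2$ for the trace, Frobenius and spectral norms. Gradients and divergences are taken in $\C^{d\times r}\simeq\R^{2dr}$, with $\ip{A}{A'}=\operatorname{Re}\tr(A^*A')$. The letter $c$ denotes a positive absolute constant, which may change from line to line. For $b\in\{0,x,y,z\}^n$, $\sigma_b$ is the corresponding Pauli string and $|b|$ is its number of non-identity factors. For $S\subseteq\{1,\dots,n\}$, $A_S$ is the partial trace of $A$ over the qubits outside $S$.

For Hermitian $A$ and $A'$, let
\[
\Phi(A)=\sum_{a,s}\tr(\calP^a_sA)\calP^a_s,\qquad \ip{A}{A'}_\Phi=\ip{A}{\Phi(A')},\qquad B=\sum_{a,s}\hat p_{a,s}\calP^a_s .
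\]
Then $L(Y)=\|YY^*\|_\Phi^2-2\ip{B}{YY^*}+L(0)$. On one qubit, $\Phi(A)=A+\tr(A)I_2$. Taking tensor products gives the known formulas \cite{LW,Guta}
\begin{equation}\label{eq:Phi}
\ip{A}{A'}_\Phi=\sum_S\ip{A_S}{A'_S},\qquad \Phi(\sigma_b)=3^{n-|b|}\sigma_b .
\end{equation}

Except in Theorem~\ref{thm:iso}, we assume that $r\le d^{1/4}$. We define a rescaled inverse temperature $t$ and a small parameter $\eps$ by
\begin{equation}\label{eq:param}
\lambda=t\,r\,(4/3)^n,\qquad \eps=r^{-1/2}(8/9)^{n/2}.
\end{equation}
Note that $0.86^n\le\eps\le1$.

\section{Tomography with fewer columns than the rank}

A short calculation suggests the answer. Suppose that the columns of $Y$ are i.i.d.\ complex Gaussian vectors and that $\E[YY^*]=C$. Because $\calP^a_s$ has rank one, the second moment of $\tr(\calP^a_sYY^*)$ is $1+1/r$ times its squared mean. With exact frequencies, the expected loss is therefore
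\[
(1+1/r)\|C\|_\Phi^2-2\ip{C}{\rho^0}_\Phi+L(0),
\]
which is smallest at $C=\frac r{r+1}\rho^0$. Within Gaussian laws, a small width only rescales the answer.

This is not a proof, since the posterior is not Gaussian and might favour matrices with a much smaller quartic term. The next lemma excludes this. It holds for every $Y$, and gives the factor $1+1/r$ on all but an exponentially small part of the total weight $\sum_S2^{-|S|}=(3/2)^n$.

\begin{lemma}\label{lem:fold}
There are weights $w_S\in[0,1+1/r]$, with $w_S\ge1$ whenever $|S|\le n/2$ and
\[
\sum_S(1+1/r-w_S)\,2^{-|S|}\le\eps\,(3/2)^n,
\]
such that, for all $Y\in\C^{d\times r}$,
\[
\|YY^*\|_\Phi^2\ge\sum_Sw_S\|(YY^*)_S\|_\F^2+\frac19\Big(\frac32\Big)^n\Big\|Y^*Y-\frac{\|Y\|_\F^2}{r}I_r\Big\|_\F^2 .
\]
\end{lemma}

In our bound, the role of the rank is played by a condition number. For a matrix $A=\sum_bA_b\sigma_b$ and a positive definite state $\rho$, define
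\[
\|A\|_{\rm w}=\sum_b3^{|b|/2}|A_b|,\qquad \kappa(\rho)=\|\rho\|_2\,\|\rho^{-1}\|_{\rm w}.
\]
The norm $\|\cdot\|_{\rm w}$ dominates the spectral norm. It is submultiplicative, because the weight of a product of Pauli strings is at most the sum of their weights.

\begin{theorem}[Recovery below the rank]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\rho^0$ be positive definite, let $m\ge1$, and suppose that
\[
\delta:=\kappa(\rho^0)\Big(\frac{1+\theta^{-4}}{t}+t\eps\Big)^{1/2}\le\frac1c .
\]
Then, with probability at least $1-1/d$ over the data,
\[
\Big\|\hat\rho-\frac r{r+1}\rho^0\Big\|_1\le c\,\delta
\qquad\text{and}\qquad
\Big\|\frac{\hat\rho}{\tr\hat\rho}-\rho^0\Big\|_1\le c\,\delta .
\]
\end{theorem}

For $r=1$, fixed $\theta$ and bounded $\kappa(\rho^0)$, the error tends to zero throughout the range
\[
(4/3)^n\ll\lambda\ll(\sqrt2)^n .
\]
The condition number may also grow exponentially, as it does for thermal states.

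\begin{corollary}\label{cor:gibbs}
Let $\rho^0=e^{-H}/\tr e^{-H}$, where $H$ is Hermitian and $\|H\|_{\rm w}\le n/200$. Take $r=1$, $m\ge1$, $\theta\ge0.1$ and $t=(9/8)^{n/4}$. With probability at least $1-1/d$,
\[
\|\hat\rho/\tr\hat\rho-\rho^0\|_1\le c\,e^{-n/250}.
\]
\end{corollary}

The corollary covers any Hamiltonian made of $Jn$ Pauli strings of weight at most $k$, with coefficients in $[-1,1]$, at any inverse temperature up to $3^{-k/2}/(200J)$. No geometric locality is needed, and the tuning does not depend on $H$. These states satisfy $\|\rho^0\|_2\le e^{n/100}/d$, so their trace-norm distance to every state of rank at most $d^{0.9}$ tends to the maximal value $2$. Their distance to $I_d/d$ can also tend to $2$, as for $H=\frac1{400}\sum_i\sigma_z^{(i)}$.

The requirement $t\gg\kappa(\rho^0)^2$ cannot be weakened.

\begin{proposition}\label{prop:sharp}
Let $\rho^0=(I_d+\frac12\sigma_b)/d$ with $b\neq0$, so that $\kappa(\rho^0)=2+3^{|b|/2}$. Fix $r$ and $\theta$, and let $n,t\to\infty$ with $t\le\eps^{-1/2}$. In probability, $\|\hat\rho/\tr\hat\rho-\rho^0\|_1$ tends to $0$ if $t/\kappa(\rho^0)^2\to\infty$, and to $1/2$ if $t/\kappa(\rho^0)^2\to0$.
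\end{proposition}

In \cite{Adel} the unit-trace constraint is dropped during sampling, because the trace is observed to stay near one. In our regime it settles at $r/(r+1)$ instead, and the final normalization is essential. This persists at arbitrarily low temperatures and without any assumption on $\kappa(\rho^0)$.

\begin{proposition}\label{prop:trace}
Let $\rho^0$ be any state with $K:=d\|\rho^0\|_2\le1/\eps$. With probability at least $1-1/d$, for all $t,\theta>0$,
\[
\E_\pi\sum_{|b|\le n/6}3^{-|b|}\Big(\tr(\sigma_bYY^*)-\frac r{r+1}\tr(\sigma_b\rho^0)\Big)^2\le c\Big(\frac1t+\frac1{\theta^4t^2}+K\eps\Big).
\]
\end{proposition}

\section{The sampler and its limits}

\subsection{A guarantee for the Langevin sampler}

Algorithm 1 of \cite{Adel}, with its noise parameter $\beta$ set to one and no burn-in, computes
\begin{equation}\label{eq:ula}
Y_{j+1}=Y_j-\eta\nabla f(Y_j)+\sqrt{2\eta}\,\xi_{j+1},\qquad \hat\rho_k=\frac1k\sum_{j=1}^kY_jY_j^*,
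\end{equation}
where the $\xi_j$ are independent standard Gaussian vectors in $\R^{2dr}$, and returns $\hat\rho_k/\tr\hat\rho_k$. The posterior is not log-concave, and \cite{Adel} gives no convergence guarantee for this chain.

\begin{theorem}\label{thm:algo}
There is an absolute integer $p$ such that the following holds under the assumptions of Theorem~\ref{thm:main}. Let $\eta=d^{-p}$, $k=d^{3p}$ and $\|Y_0\|_\F\le1$. With probability at least $1-2/d$ over the data and the run, both bounds of Theorem~\ref{thm:main} hold with $\hat\rho_k$ in place of $\hat\rho$.
\end{theorem}

We do not show that the chain mixes. The proof of Theorem~\ref{thm:main} uses the posterior only through one integration by parts, and the time-averaged law of the chain satisfies the same identity approximately after polynomially many steps.

\subsection{Comparison with the loss over Pauli observables}

The experiments of \cite{Adel} measure the $4^n$ Pauli observables instead of the $3^n$ bases. With exact expectations, the corresponding least-squares loss is
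\[
\sum_b\big(\tr\sigma_b(YY^*-\rho^0)\big)^2=d\,\|YY^*-\rho^0\|_\F^2 .
\]
For this loss a narrow factor does fail, whatever the temperature and whatever the unitarily invariant prior density.

\begin{theorem}\label{thm:iso}
Let $\rho^0=\big(I_d+\frac13\sigma_z^{(1)}+\frac13\sigma_z^{(2)}\big)/d$ and $1\le r\le d/20$. Let $Y\in\C^{d\times r}$ have finite second moment and a density of the form $h(Y^*Y)\exp(-\lambda\|YY^*-\rho^0\|_\F^2)$, with $h\ge0$ and $\lambda\ge0$ arbitrary. Then $\Sigma=\E[YY^*]$ satisfies $\|\Sigma/\tr\Sigma-\rho^0\|_1>1/25$.
\end{theorem}

The condition number of this state does not depend on $n$, so by Theorem~\ref{thm:main} one column recovers it from Pauli bases.

\subsection{Comparison with the PAC-Bayesian bounds}

Theorem~\ref{thm:main} needs $t\gg1$. This is not a price paid for a small width, since $t\ll1$ can fail when the width equals the rank.

\begin{theorem}\label{thm:hot}
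For every $n$ there is a pure state $\rho^0$ such that, for any $m\ge1$, the following holds with probability at least $1-1/d$ for all $\lambda=t(4/3)^n$ with $0<t\le1$.
\begin{enumerate}
\item[(i)] For $r=1$ and every $\theta>0$, we have $\|\hat\rho\|_2\le c(t+\eps)\tr\hat\rho$ and $\tr\hat\rho\le c/\sqrt t$.
\item[(ii)] For every unitarily invariant prior on density matrices, the posterior mean for the same loss and the same $\lambda$ has spectral norm at most $c(t+1/d)$.
\end{enumerate}
\end{theorem}

The choices $\lambda=3m/8$ in \cite{Adel} and $\lambda=m/2$ in \cite{MA} give $t\asymp N_{\rm tot}/4^n$. Take $m=\lceil(4/3)^n/n\rceil$. By Theorem~\ref{thm:hot}, both estimators have spectral norm $o(1)$, so their Frobenius error is at least $1-o(1)$. The bounds on the squared error in \cite[Theorem 1]{MA} and in \cite[Theorem 1]{Adel} (with $\bar Y=Y^0$ and the value of $\theta$ used in its proof) are $O(n/m)=o(1)$. These two statements therefore do not hold. The proof in \cite{Adel} uses the inequality $\|A\|_\F^2\le2^{-n}\|A\|_\Phi^2$, quoted from \cite{MA}, whereas \eqref{eq:Phi} gives $\|A\|_\F=\|A\|_\Phi$ on the span of the strings of weight $n$. The rate $3^n\rank(\rho^0)/N_{\rm tot}$, up to logarithms, of other estimators such as projected least squares \cite{Guta} is not affected.

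\section{Conclusions}

The width of a Burer-Monteiro factor need not bound the rank of the state that a sampler recovers. For Pauli basis measurements and well-conditioned states, a narrow factor shrinks the posterior mean by $r/(r+1)$, and the trace normalization already present in the algorithm undoes this. The individual samples remain far from the state, so their spread should not be read as an error bar.

Our results are asymptotic. We have not optimized the constants or the exponent $p$, and the bounds are not informative for the few qubits used in current experiments. We do not know whether the upper end $\lambda\approx(\sqrt2)^n$ of the range is optimal for $r=1$, nor how many columns are needed for colder Gibbs states.

\section{Appendix}

Throughout, we write
\[
X=YY^*,\qquad M=Y^*Y,\qquad \tau=\|Y\|_\F^2,\qquad M_0=M-\tfrac\tau rI_r,\qquad \alpha=1+\tfrac1r .
\]
The numbers $(2/3)^n2^{-|S|}$ form the law of a random set $\mathbf S$ that contains each qubit independently with probability $1/3$.

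\subsection{Proof of Lemma \ref{lem:fold}}

\begin{proof}
View $Y$ as a vector in $(\C^2)^{\otimes n}\otimes\C^r$. By the Schmidt decomposition, $X_S$ has the same Frobenius norm as the reduced matrix $N$ of this vector on the qubits of $S^c$ together with $\C^r$. The two partial traces of $N$ are $X_{S^c}$ and $M^\top$. Hence $N$ is the orthogonal sum of $X_{S^c}\otimes I_r/r$, of $2^{-|S^c|}I\otimes M_0^\top$, and of a matrix whose two partial traces vanish. It follows that
\begin{equation}\label{eq:schmidt}
\|X_S\|_\F^2\ge\tfrac1r\|X_{S^c}\|_\F^2+2^{-|S^c|}\|M_0\|_\F^2 .
\end{equation}
Call $S$ \emph{large} if $2^{|S|}>\sqrt{rd}$, and set
\[
w_S=\mathbf 1\{S\text{ is not large}\}+\tfrac1r\mathbf 1\{S^c\text{ is large}\}.
\]
A set with $|S|\le n/2$ is not large, so it has $w_S\ge1$. Moreover,
\[
\sum_S(\alpha-w_S)2^{-|S|}=\sum_{S\text{ large}}2^{-|S|}+\sum_{S\text{ not large}}\frac{2^{|S|}}{rd}\le\frac{d}{\sqrt{rd}}=\eps\Big(\frac32\Big)^n .
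\]
Now apply \eqref{eq:schmidt} to the large sets in $\|X\|_\Phi^2=\sum_S\|X_S\|_\F^2$. This gives the claimed inequality, with the coefficient $\sum_{S\text{ large}}2^{-|S^c|}$ in front of $\|M_0\|_\F^2$. Since $r\le d^{1/4}$, every $S$ with $|S^c|<3n/8$ is large. The coefficient is thus at least $(3/2)^n\,\mathbb P(|\mathbf S|<3n/8)$, which is at least $\frac19(3/2)^n$ by Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first control the measurement noise.

\begin{lemma}\label{lem:noise}
Let $K_0=(2/3)^n\|\Phi(\rho^0)\|_2$. Then $1\le K_0\le d\|\rho^0\|_2$, and with probability at least $1-1/d$,
\[
(2/3)^n\|B-\Phi(\rho^0)\|_2\le cK_0\eps .
\]
\end{lemma}

\begin{proof}
The bounds on $K_0$ hold because $\tr\Phi(\rho^0)=3^n$, $\Phi$ preserves positivity, and $\Phi(I_d)=3^nI_d$. The matrix $B-\Phi(\rho^0)$ is a sum of independent terms $(P-\E P)/m$, one for each copy, where $P$ is the projector of the observed outcome. Each term has norm at most $1$, and the sum of their second moments is at most $\Phi(\rho^0)/m$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} gives
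\[
\mathbb P\big(\|B-\Phi(\rho^0)\|_2\ge u\big)\le2d\exp\Big(-\frac{u^2/2}{K_0(3/2)^n+u/3}\Big).
\]
Take $u=cnK_0(3/2)^{n/2}$, and note that $n(2/3)^{n/2}\le c\,0.86^n\le c\eps$.
\end{proof}

The next two lemmas are deterministic. Fix the data and a reference state $\rho$, which need not be $\rho^0$, and set
\[
C=\rho/\alpha,\qquad K=d\|\rho\|_2,\qquad W=B-\Phi(\rho),\qquad \omega=(2/3)^n\|W\|_2,\qquad \zeta=K\eps+\omega .
\]
Let $x_b=\tr\big(\sigma_b(X-C)\big)$ and
\[
Q=\sum_{|b|\le n/6}3^{-|b|}x_b^2+\|M_0\|_\F^2 .
\]
In particular, $\tau=\tr C+x_0\le1+\sqrt Q$. For a smooth function $g$, define
\[
\calA g=\frac12\ip{Y}{\nabla g}-\frac1{4r}\dv(C\nabla g).
\]
To compute divergences, we use that the map $Z\mapsto AZA'$ has real trace $2\operatorname{Re}(\tr A\,\tr A')$, and that antilinear maps have real trace zero.

\begin{lemma}\label{lem:A}
For all $Y\in\C^{d\times r}$,
\[
\frac{\calA f}{rd}\ge\frac{2t}9Q-(4t\zeta+2\theta^{-2})\sqrt Q-4t\zeta .
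\]
\end{lemma}

\begin{proof}
We start with the loss. For Hermitian $A$, the function $\ip AX$ has gradient $2AY$, so $\calA\ip AX=\ip A{X-C}$. For a rank-one projector $P$ we have $PCP=\ip PC P$. Hence $q=\ip PX$ satisfies
\[
\dv\big(C\nabla(q^2)\big)=2q\dv(C\nabla q)+2\ip{\nabla q}{C\nabla q}=8(r+1)\,q\,\ip PC,
\]
and $\calA(q^2)=2q^2-2\alpha q\ip PC$. Summing over the projectors and using $B=\alpha\Phi(C)+W$ gives
\[
\tfrac12\calA L=\|X\|_\Phi^2-2\alpha\ip CX_\Phi+\alpha\|C\|_\Phi^2-\ip W{X-C}.
\]
By \eqref{eq:Phi} and Lemma~\ref{lem:fold},
\begin{equation}\label{eq:AL}
\tfrac12\calA L\ge\sum_Sw_S\|X_S-C_S\|_\F^2+\frac19\Big(\frac32\Big)^n\|M_0\|_\F^2-2\sum_S(\alpha-w_S)\ip{C_S}{X_S}-\ip W{X-C}.
\end{equation}
Since $C_S\preceq K2^{-|S|}I$, the last two terms together are at least
\[
-(3/2)^n\big(2K\eps\tau+\omega(\tau+1)\big)\ge-2(3/2)^n\zeta(1+\sqrt Q).
\]
Next, $\|X_S-C_S\|_\F^2=2^{-|S|}\sum_{\operatorname{supp}b\subseteq S}x_b^2$. Keeping only the sets with $|S|\le n/2$, the first sum in \eqref{eq:AL} is at least
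\[
\Big(\frac32\Big)^n\sum_b3^{-|b|}x_b^2\;\mathbb P\big(|\mathbf S|\le n/2\,\big|\,\mathbf S\supseteq\operatorname{supp}b\big).
\]
For $|b|\le n/6$, the conditional mean of $|\mathbf S|$ is $(n+2|b|)/3\le4n/9$, so this probability is at least $1/9$. As $\lambda/(rd)=t(2/3)^n$, we obtain
\[
\frac{\lambda\,\calA L}{rd}\ge\frac{2t}9Q-4t\zeta(1+\sqrt Q).
\]

It remains to treat $g=\log\det(I_d+X/\theta^2)$, whose coefficient in $f$ is at most $2d$. With $G=(\theta^2I_r+M)^{-1}$, we have $\nabla g=2YG$. The complex-linear part of the derivative of $YG$ is $Z\mapsto(I_d-YGY^*)ZG$. Therefore
\[
\dv(C\nabla g)=4\tr(C-CYGY^*)\tr G\le4\tr C\,\tr G,
\]
and
\[
\calA g\ge\tr\Big(\big(M-\tfrac{\tr C}rI_r\big)G\Big)\ge-\theta^{-2}\sqrt r\,\big(\|M_0\|_\F^2+x_0^2/r\big)^{1/2}\ge-\theta^{-2}\sqrt{rQ}.
\]
Adding the two contributions proves the lemma.
\end{proof}

For a smooth vector field $V$, let $\calS_fV=\ip{\nabla f}V-\dv V$. If $V$ and its derivative grow polynomially, integration by parts gives $\E_\pi\calS_fV=0$. The next lemma bounds the error in any observable, pointwise, by a function of this form.

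\begin{lemma}\label{lem:cert}
Let $\rho$ be positive definite, let $\kappa=\kappa(\rho)$, and let $\gamma\in(0,1]$ satisfy
\begin{equation}\label{eq:gamma}
\kappa^2\Big(\frac{1+\theta^{-4}}t+t\eps\Big)+\kappa t\omega\le\gamma^2 .
\end{equation}
For a Hermitian matrix $O$ with $\|O\|_2\le1$, put $U=(\gamma d/K)O$ and
\begin{equation}\label{eq:V}
V=\frac1{4r}C\nabla f-\frac12Y+CUY .
\end{equation}
Then, for all $Y$,
\begin{equation}\label{eq:cert}
2\ip O{X-C}\le\gamma(60+\tau)+\frac K{rd\gamma}\calS_fV .
\end{equation}
Consequently, $\|\hat\rho-C\|_1\le61\gamma$.
\end{lemma}

\begin{proof}
Let $\Gamma=\|(d\rho)^{-1}\|_{\rm w}$, so that $\kappa=K\Gamma$ and $K,\Gamma\ge1$. Condition \eqref{eq:gamma} implies $t\ge1$ and $\zeta\le1$. For every $b$,
\[
|x_b|\le3^{|b|/2}\big(\sqrt Q+2\sqrt\eps\big).
\]
For $|b|\le n/6$, this follows from the definition of $Q$. For $|b|>n/6$, it follows from $|x_b|\le\tau+1\le2+\sqrt Q$ and $3^{n/6}\eps\ge1$. Expanding $(d\rho)^{-1}$ in Pauli strings and using $\alpha\le2$, we get
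\[
\tfrac1d\ip{C^{-1}}{X-C}\le2\Gamma\big(\sqrt Q+2\sqrt\eps\big).
\]
Subtract this from the bound of Lemma~\ref{lem:A} and minimize over $Q\ge0$:
\begin{align}
\frac{\calA f}{rd}-\frac1d\ip{C^{-1}}{X-C}
&\ge-\frac9{8t}\big(4t\zeta+2\theta^{-2}+2\Gamma\big)^2-4t\zeta-4\Gamma\sqrt\eps\notag\\
&\ge-60\,t\zeta-16\,\frac{\theta^{-4}+\Gamma^2}t\;\ge\;-\frac{60\gamma^2}K.\label{eq:pointwise}
\end{align}
The second inequality uses $\zeta^2\le\zeta$ and $4\Gamma\sqrt\eps\le2\Gamma^2/t+2t\zeta$.

The next step is a pointwise form of the Cram\'er-Rao inequality. With $T=C^{-1}-U$, we have $V=\frac1{4r}C\nabla f+\frac12Y-CTY$, and completing the square gives
\[
\calS_fV=\frac1{4r}\big\|C^{1/2}(\nabla f-2rTY)\big\|_\F^2-r\ip{TCT}X+\calA f-rd+2r\tr(CT).
\]
Drop the square and expand $T$:
\[
\calS_fV\ge\calA f-r\ip{C^{-1}}{X-C}+2r\ip U{X-C}-r\ip{UCU}X .
\]
Since $\ip{UCU}X\le\gamma^2d\tau/K$, inequality \eqref{eq:cert} follows from \eqref{eq:pointwise}.

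Finally, take $O=\operatorname{sign}(\hat\rho-C)$ and integrate \eqref{eq:cert} against $\pi$. This gives
\[
2\|\hat\rho-C\|_1\le\gamma(60+\tr\hat\rho)\le61\gamma+\|\hat\rho-C\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\rho=\rho^0$. On the event of Lemma~\ref{lem:noise} we have $\omega\le c\kappa\eps$, so \eqref{eq:gamma} holds with $\gamma$ equal to an absolute multiple of $\delta$. The assumption on $\delta$ ensures $\gamma\le1$, and Lemma~\ref{lem:cert} gives the first bound. The second follows because, for any nonzero $\Sigma\succeq0$,
\begin{equation}\label{eq:normalize}
\|\Sigma/\tr\Sigma-\rho\|_1\le2\|\Sigma-C\|_1/\tr C\le4\|\Sigma-C\|_1 .
\end{equation}
\end{proof}

\subsection{Proofs of Corollary \ref{cor:gibbs} and Propositions \ref{prop:sharp} and \ref{prop:trace}}

\begin{proof}[Proof of Corollary \ref{cor:gibbs}]
By submultiplicativity, $\kappa(\rho^0)=\|e^{-H}\|_2\|e^H\|_{\rm w}\le e^{2\|H\|_{\rm w}}\le e^{n/100}$. Since $t\eps=1/t$, we get $\delta\le c\,e^{n/100}(8/9)^{n/8}\le c\,e^{-n/250}$. Theorem~\ref{thm:main} applies once $n$ exceeds an absolute constant. For smaller $n$ the claim is trivial after increasing $c$.
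\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The value of $\kappa(\rho^0)$ follows from $(\rho^0)^{-1}=\frac{4d}3(I_d-\frac12\sigma_b)$. Since $t\eps\le1/t$, the first case follows from Theorem~\ref{thm:main}. In the second case, use the reference state $\rho=I_d/d$, for which $\kappa=1$. By \eqref{eq:Phi} and Lemma~\ref{lem:noise}, $\omega\le\frac123^{-|b|}+c\eps$ with probability at least $1-1/d$. Hence \eqref{eq:gamma} holds with some $\gamma\to0$. By Lemma~\ref{lem:cert} and \eqref{eq:normalize}, $\|\hat\rho/\tr\hat\rho-I_d/d\|_1\to0$, while $\|\rho^0-I_d/d\|_1=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trace}]
Take $\rho=\rho^0$, so that $\zeta\le cK\eps\le c$ on the event of Lemma~\ref{lem:noise}. Integration by parts gives $\E_\pi\calA f=rd-\frac1{4r}\E_\pi\ip{\nabla f}{C\nabla f}\le rd$. Lemma~\ref{lem:A} then yields
\[
\tfrac{2t}9\E_\pi Q\le1+4t\zeta+(4t\zeta+2\theta^{-2})\sqrt{\E_\pi Q}.
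\]
Solving this quadratic inequality gives $\E_\pi Q\le c(1/t+\theta^{-4}t^{-2}+\zeta+\zeta^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:algo}}

We use the following result.

\begin{lemma}[{\cite[Theorem 2]{BCESZ}}]\label{lem:FI}
Let $g$ be a $C^2$ function on $\R^D$ with $\ell$-Lipschitz gradient and $\int e^{-g}<\infty$, and let $\nu\propto e^{-g}$. For $0<\eta<1/(6\ell)$ and a standard Brownian motion $\mathsf B$, let $\mu_v$ be the law of
\[
z_v=z_{j\eta}-(v-j\eta)\nabla g(z_{j\eta})+\sqrt2\,(\mathsf B_v-\mathsf B_{j\eta}),\qquad j\eta\le v\le(j+1)\eta .
\]
Then, for every integer $N\ge1$,
\[
\frac1{N\eta}\int_0^{N\eta}\E_{\mu_v}\big\|\nabla\log(\mu_v/\nu)\big\|^2\,\mathrm dv\le\frac{2\KL(\mu_0\|\nu)}{N\eta}+8\ell^2D\eta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
Fix data in the event of Lemma~\ref{lem:noise}, and take $\rho=\rho^0$ and $\gamma$ as in the proof of Theorem~\ref{thm:main}. We show that $\|\hat\rho_k-C\|_1\le63\gamma$ with probability at least $1-1/d$. Together with \eqref{eq:normalize}, this proves the theorem.

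\emph{Step 1: truncation.} By \eqref{eq:gamma}, we have $1\le t\le1/\eps\le d$, $\theta^{-4}\le d$, and $1/\gamma\le K/\gamma\le\sqrt d$. Also $1\le\lambda\le d^3$, $\tau^2\le\|X\|_\Phi^2\le d\tau^2$ and $0\preceq B\preceq3^nI_d$. The function $\log\det(I_d+X/\theta^2)$ is nonnegative, nondecreasing along rays, and has Hessian of norm at most $6/\theta^2$. Hence there is an absolute power $\Lambda$ of $d$, with $\Lambda\ge D:=2dr$, such that
\[
\tau-\Lambda\le f\le\Lambda(1+\tau^2),\qquad \ip Y{\nabla f}\ge3\tau-\Lambda,\qquad \|\nabla^2f\|\le\Lambda(1+\tau).
\]
Let $R$ be an absolute integer power of $d$ such that $R/\Lambda$ exceeds a sufficiently large absolute constant. We take $\eta=R^{-14}$, which defines $p$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and set
\[
\tilde f=\chi(\tau/R)\,f+\big(1-\chi(\tau/R)\big)\,3\Lambda R\tau .
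\]
For $R\le\tau\le2R$ we have $f\le3\Lambda R\tau$, so the derivative of $\chi$ contributes a nonnegative term to $\ip Y{\nabla\tilde f}$. Therefore
\[
\tilde f\ge\tau-\Lambda,\qquad \ip Y{\nabla\tilde f}\ge3\tau-\Lambda,\qquad \nabla\tilde f(0)=0,\qquad \|\nabla^2\tilde f\|\le c\Lambda R\le R^2=:\ell .
\]
We study the chain \eqref{eq:ula} with $\tilde f$ in place of $f$. With the same noise, the two chains agree as long as $\tau<R$.

\emph{Step 2: moments.} Consider a step $Y'=Y-u\nabla\tilde f(Y)+\sqrt{2u}\,\xi$ of size $u\le\eta$, and let $\tau'=\|Y'\|_\F^2$. Since $u\ell^2\le1$, we have $\|Y-u\nabla\tilde f\|_\F^2\le(1-5u)\tau+2u\Lambda$. The Gaussian formula
\[
\E e^{\|z+\sqrt{2u}\xi\|^2}=(1-4u)^{-D/2}e^{\|z\|^2/(1-4u)}
\]
and Jensen's inequality then give $\log\E e^{\tau'}\le(1-u)\log\E e^\tau+8u\Lambda$. Thus, from a deterministic starting point of squared norm $\tau_0$, at all times of the chain and of its interpolation,
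\begin{equation}\label{eq:moment}
\log\E e^\tau\le\max\{\tau_0,8\Lambda\}.
\end{equation}

\emph{Step 3: one block.} Start from any point with $\tau_0\le R/4$, and let $N=\eta^{-2}$. We claim that
\begin{equation}\label{eq:block}
\Big\|\frac1N\sum_{j=1}^N\E[Y_jY_j^*]-C\Big\|_1\le62\gamma .
\end{equation}
By \eqref{eq:moment} and $\tau\le e^{\tau/2}$, at all times $\E\tau\le R/4$ and $\E[\tau\mathbf 1_{\tau\ge R}]\le e^{-R/4}$. Apply Lemma~\ref{lem:FI} to $\tilde f$, with $\mu_0$ the law of $Y_1$. This law is Gaussian with covariance $2\eta I$, and $\tau-\Lambda\le\tilde f\le\Lambda+\ell\tau/2$, so
\[
\KL(\mu_0\|\nu)\le\tfrac D2\log\tfrac1\eta+2\Lambda+\ell R/8\le R^3 .
\]
The time-averaged Fisher information is therefore at most $2\eta R^3+8R^4D\eta\le R^5\eta$.

Let $\bar\mu$ be the average of $\mu_v$ over $[0,N\eta]$, let $\bar\Sigma=\E_{\bar\mu}X$, and let $O=\operatorname{sign}(\bar\Sigma-C)$. Define $\tilde V$ by \eqref{eq:V} with $\tilde f$ in place of $f$. This field is $\ell$-Lipschitz and vanishes at $0$, so $\E_{\bar\mu}\|\tilde V\|_\F^2\le R^5$. Each $\mu_v$ is a Gaussian convolution with finite moments, so we may integrate by parts:
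\[
\E_{\mu_v}\calS_{\tilde f}\tilde V=\E_{\mu_v}\ip{\nabla\log(\mu_v/\nu)}{\tilde V}.
\]
The Cauchy-Schwarz inequality now gives $|\E_{\bar\mu}\calS_{\tilde f}\tilde V|\le R^5\sqrt\eta=R^{-2}$.

Inequality \eqref{eq:cert} holds for $\tilde f$ and $\tilde V$ where $\tau<R$. Where $\tau\ge R$, it holds after adding $3R^4\tau$ to its right-hand side, because $K/(rd\gamma)\le1$ and $|\calS_{\tilde f}\tilde V|\le\ell^2\tau+D\ell$. Integrating against $\bar\mu$, as at the end of the proof of Lemma~\ref{lem:cert}, we get
\[
\|\bar\Sigma-C\|_1\le61\gamma+R^{-2}+3R^4e^{-R/4}.
\]
A step of size $u\le\eta$ changes $\E X$ by at most $(2u\ell+u^2\ell^2)\E\tau+2uD\le\eta R^3$ in trace norm. So $\bar\Sigma$ is within $\eta R^3$ of the average in \eqref{eq:block}. The three error terms add up to at most $1/R\le\gamma$, which proves \eqref{eq:block}.

\emph{Step 4: the whole run.} Now $\tau_0\le1$, so $\E e^\tau\le e^{R/8}$ at every step by \eqref{eq:moment}. Outside an event of probability $ke^{-R/8}=R^{42}e^{-R/8}\le1/(2d)$, all iterates satisfy $\tau\le R/4$, and the two chains agree.

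Split the $k=\eta^{-3}$ steps into $1/\eta$ blocks of length $N$. Let $Z_i$ be the average of $Y_jY_j^*$ over block $i$, and let $\bar Z_i$ be its conditional expectation given the earlier blocks. On the event above, \eqref{eq:block} gives $\|\bar Z_i-C\|_1\le62\gamma$ for all $i$. The matrices $Z_i-\bar Z_i$ are martingale differences, and $\E\|Z_i\|_\F^2\le\max_j\E\|Y_j\|_\F^4\le R^2$. Hence
\[
\E\Big\|\eta\sum_i(Z_i-\bar Z_i)\Big\|_1^2\le dR^2\eta .
\]
Since $\gamma^2\ge1/d$, this norm exceeds $\gamma$ with probability at most $d^2R^2\eta\le1/(2d)$. The result follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iso}}

\begin{proof}
The eigenvalues of $d\rho^0$ are $1/3$, $1$ and $5/3$. Their spectral projectors $\Pi_1,\Pi_2,\Pi_3$ have ranks $d_1=d/4$, $d_2=d/2$ and $d_3=d/4$. Let $M_i=Y^*\Pi_iY$. The density of $Y$ depends only on $M_1+M_2+M_3$ and $\tr(M_3-M_1)$, and hence only on
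\[
A=M_1+M_2/2\qquad\text{and}\qquad A'=M_3+M_2/2 .
\]
By the complex Wishart change of variables, the image of Lebesgue measure under $Y\mapsto(M_1,M_2,M_3)$ has density proportional to $\prod_i(\det M_i)^{d_i-r}$. Given $A$ and $A'$, the matrix $M_2$ therefore has density proportional to
\[
\varphi(M_2)=(\det M_2)^{d/2-r}\det(A-M_2/2)^{d/4-r}\det(A'-M_2/2)^{d/4-r}
\]
on the bounded convex set where the three matrices are positive definite. The polynomial $\varphi$ vanishes on the boundary of this set. On the Hermitian $r\times r$ matrices, the field $M_2\mapsto M_2^2$ has divergence $2r\tr M_2$. Applying the divergence theorem to $\varphi M_2^2$, and then averaging over $A$ and $A'$, gives
\[
\Big(\frac d4-r\Big)\,\E\big[\tr(M_2M_1^{-1}M_2)+\tr(M_2M_3^{-1}M_2)\big]=(d+2r)\,\E\tr M_2 .
\]
By Cauchy-Schwarz, $(\E\tr M_2)^2\le\E\tr(M_2M_i^{-1}M_2)\,\E\tr M_i$. With $v_i=\tr(\Pi_i\Sigma)/\tr\Sigma$ and $r\le d/20$, we conclude that
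\[
\frac15\Big(\frac1{v_1}+\frac1{v_3}\Big)\le\frac{11}{10\,v_2}.
\]
Suppose that $\|\Sigma/\tr\Sigma-\rho^0\|_1\le1/25$. Then $v_1,v_2,v_3$ are within $1/50$ of $1/12$, $1/2$ and $5/12$. The left-hand side exceeds $2.39$ and the right-hand side is below $2.30$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hot}}

In this subsection, $\mu_0$ is the uniform law on the unit sphere of $\C^d$.

\begin{lemma}\label{lem:entropy}
Let $u$ be a random unit vector with law $\mu$, let $\Sigma=\E[uu^*]$, and let $\Delta=\KL(\mu\|\mu_0)/d$. Then $\|\Sigma-I_d/d\|_1\le2\sqrt\Delta$ and $\|\Sigma\|_2\le2/d+2\Delta$.
\end{lemma}

\begin{proof}
Multiply $u$ by the norm of an independent standard complex Gaussian vector. The result has second moment $d\Sigma$, and its relative entropy with respect to the standard complex Gaussian law is $d\Delta$. Let $z_i$ be the eigenvalues of $d\Sigma$. Since Gaussian laws maximize entropy for a given second moment,
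\[
d\Delta\ge\sum_i(z_i-1-\log z_i)\ge\sum_i(\sqrt{z_i}-1)^2 .
\]
Thus $\|\Sigma^{1/2}-I_d/\sqrt d\|_\F\le\sqrt\Delta$. This gives the second claim. The first follows by Cauchy-Schwarz, because $\|\Sigma^{1/2}+I_d/\sqrt d\|_\F\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hot}]
A pure stabilizer state has the form $d^{-1}\sum_{b\in\mathcal G}\pm\sigma_b$, where $|\mathcal G|=d$ and $0\in\mathcal G$. The Clifford group acts transitively on the non-identity strings, so for a uniformly random stabilizer state each $b\ne0$ lies in $\mathcal G$ with probability $1/(d+1)$. Since $\sum_{b\neq0}3^{-|b|}=d-1$, some stabilizer state $\rho^0$ has $\sum_{b\in\mathcal G}3^{-|b|}\le2$. For this state, $K_0\le2$ by \eqref{eq:Phi}. By Lemma~\ref{lem:noise}, with probability at least $1-1/d$ we have $\|B\|_2\le c_0(3/2)^n$, for an absolute constant $c_0$. We work on this event.

We use $\lambda(3/2)^n=td$ and two standard facts. First,
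\[
\E_{\mu_0}\|uu^*\|_\Phi^2=\frac{2\cdot6^n}{d(d+1)}\le2\Big(\frac32\Big)^n .
\]
Second, if $\mathrm d\nu\propto e^{-h}\,\mathrm d\nu_0$ are probability measures, Jensen's inequality gives $\KL(\nu\|\nu_0)\le\E_{\nu_0}h-\E_\nu h$.

\emph{Part (i).} Write $Y=\sqrt\tau\,u$. Lemma~\ref{lem:fold} and the bound $\|(uu^*)_S\|_\F^2\ge2^{-|S|}$ give
\begin{equation}\label{eq:floor}
\|uu^*\|_\Phi^2\ge(2-\eps)(3/2)^n .
\end{equation}
Given $\tau$, the law of $u$ is proportional to $e^{-h}\mu_0$, with $h=\lambda\tau^2\|uu^*\|_\Phi^2-2\lambda\tau\,u^*Bu$. Let $\Sigma_\tau$ and $\Delta_\tau$ be the quantities of Lemma~\ref{lem:entropy} for this law. Then
\[
\Delta_\tau\le t\eps\tau^2+2c_0t\tau\|\Sigma_\tau-I_d/d\|_1\le t\eps\tau^2+4c_0t\tau\sqrt{\Delta_\tau},
\]
so $\Delta_\tau\le c(\eps+t)\,t\tau^2$.

By \eqref{eq:floor}, we also have $\ip Y{\nabla f}\ge4td(\tau^2-c_0\tau)\ge2td(\tau^2-c_0^2)$. The field $\tau^jY$ has divergence $2(d+j)\tau^j$. The identity $\E_\pi\calS_f(\tau^jY)=0$ therefore gives
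\[
t\,\E_\pi\tau^{j+2}\le(2+c_0^2)\,\E_\pi\tau^j,\qquad j=0,1 .
\]
The case $j=0$ gives $\tr\hat\rho=\E_\pi\tau\le c/\sqrt t$. The case $j=1$, together with $1/d\le\eps$, gives
\[
\|\hat\rho\|_2\le\E_\pi\big[\tau(2/d+2\Delta_\tau)\big]\le c(\eps+t)\,\E_\pi\tau .
\]

\emph{Part (ii).} Given a state $\rho$, choose an eigenspace with probability equal to its weight under $\rho$, and then a uniform unit vector $u$ in that eigenspace. Then $\E[uu^*\mid\rho]=\rho$, and $u$ has law $\mu_0$ when $\rho$ is drawn from a unitarily invariant prior. By convexity, the prior mean of $\|\rho\|_\Phi^2$ is at most $2(3/2)^n$. Since $0\le\ip B\rho\le c_0(3/2)^n$, the relative entropy of the posterior with respect to the prior is at most $(2+2c_0)td$. By the data processing inequality, the posterior law of $u$ has $\Delta\le(2+2c_0)t$. Its second moment is the posterior mean, so Lemma~\ref{lem:entropy} concludes the proof.
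\end{proof}

\end{document}
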